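# The price of sequencing in symmetric preemptive pickup and delivery is Θ(√log n)

Claude

*Autonomous unpublished manuscript*

**Abstract** In the single-vehicle preemptive pickup and delivery problem, it is NP-complete to decide whether given arc sets for the vehicle and the demands can be ordered into a feasible route. We determine how far a model that ignores this order can underestimate the optimum. When costs are symmetric and the vehicle may repeat arcs, the worst ratio on $n$ nodes is $\Theta(\sqrt{\log n})$. For unit demands and capacity $Q$, it is $\Theta(\min\{Q,\sqrt{\log n}\})$. The upper bound is attained in polynomial time and follows from a theorem on graphs: every connected undirected graph of total weight $W$ has a closed walk of weight $O(W\sqrt{\log n})$ that contains, as a subsequence, an $O(\sqrt{\log n})$-approximate shortest path between any two nodes. For asymmetric costs, we show that the ratio can be $\Omega(\log n)$.

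**Keywords** pickup and delivery · reloads · dial-a-ride · buy-at-bulk · temporal graphs · relaxations

## 1 Introduction

The *Single-vehicle Preemptive Pickup and Delivery Problem (SPPDP)* asks for a cheapest route of a capacitated vehicle that may put down its load at any node and collect it later. It is also known as the preemptive dial-a-ride problem. Kerivin et al. (2012) studied what information a model of this problem has to contain. When the vehicle carries one demand at a time, the arc sets of the vehicle and of the demands suffice, and their formulation solved instances with 101 nodes. In the general case they needed variables for the order of the arcs, and some instances with 10 nodes remained unsolved. In this paper, we ask what is lost if the order is left out.

An instance consists of a strongly connected digraph $D=(V,A)$ with $n$ nodes, arc costs $c\ge0$, a depot $v_0$, a capacity $Q$ and a set $P$ of demands. Demand $p$ has an origin $o^p$, a destination $d^p$ and a volume $q^p\in(0,Q]$. The instance is *symmetric* if the reverse of every arc is present and has the same cost. We then view $D$ as an undirected graph.

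A *solution* consists of a closed walk starting at $v_0$ and, for each demand $p$, a set of steps of this walk, such that

1. the steps assigned to $p$ form an $o^pd^p$-path;
2. the volume assigned to each step is at most $Q$;
3. the steps assigned to $p$ occur in the walk in the same order as in the path.

Its cost is that of the closed walk, and OPT denotes the minimum cost. As is usual for dial-a-ride problems, the walk may repeat arcs. Kerivin et al. (2012) forbid repetitions. Our upper bounds need them, whereas our lower bounds also hold without them (Remark 1).

An *unordered solution* is only required to satisfy conditions 1 and 2. It is therefore just a connected Eulerian multiset of arcs through $v_0$, with demand paths that respect the capacity. Deciding whether it can be ordered so as to satisfy condition 3 is the *vehicle-sequence checking problem*, which is NP-complete (Kerivin et al. 2010). Let $\mathrm{OPT}_u$ be the minimum cost of an unordered solution. We call $\mathrm{OPT}/\mathrm{OPT}_u$ the *price of sequencing* of the instance.

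For example, take a triangle $v_0,u,v$ with unit costs, one demand from $u$ to $v$, and one from $v$ to $u$. The circuit $v_0,u,v,v_0$ is an unordered solution of cost 3. A solution has to visit $u$ or $v$ twice, so it costs at least 4.

Our main result is that the largest price of sequencing of a symmetric instance is $\Theta(\sqrt{\log n})$. For unit volumes and a given capacity $Q$, it is $\Theta(\min\{Q,\sqrt{\log n}\})$. To our knowledge, the best bound in the literature was $O(\min\{Q,\log n\})$, and the price was not known to be unbounded. The result also determines the worst-case gap between the symmetric SPPDP and its network design counterpart, the single-cable buy-at-bulk problem with a connectivity requirement.

Section 2 reviews earlier work. In Section 3, we construct short closed walks that approximately preserve all distances of an undirected graph. For any fixed $\varepsilon>0$ and $1\le k\le\log^{1-\varepsilon}n$, a walk of $O(k)$ times the weight of the graph preserves distances within a factor $O(\log n/k)$. Section 4 derives the upper bound on the price of sequencing and shows that both results are tight. Section 5 shows that symmetry is needed, and Section 6 gives some concluding remarks.

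We end this section with some notation. Logarithms are binary, $n\ge2$, and paths do not repeat nodes. The distance in a weighted graph $H$ is $\operatorname{dist}_H$. A walk *contains* another walk if the arcs of the latter occur in it in the same order and direction, not necessarily consecutively. A closed walk of $H$ has *stretch* at most $s$ if, for every ordered pair $(u,v)$ of nodes, it contains a $uv$-path of weight at most $s\operatorname{dist}_H(u,v)$.

## 2 Literature overview

Charikar and Raghavachari (1998) gave a constant-factor algorithm for the SPPDP on trees, which first moves demands towards the root and then away from it. With the tree embeddings of Fakcharoenphol et al. (2004), this yields an $O(\log n)$-approximation for symmetric instances. Zhao and Xiao (2026) give a recent account of these and related results. The analysis uses two lower bounds: the cost of a Steiner tree, and the flow bound $\sum_p q^p\operatorname{dist}_D(o^p,d^p)/Q$. Both are valid for unordered solutions, so the price of sequencing is $O(\log n)$.

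These two bounds cannot give our result. Consider a $Q$-regular graph of girth $g$ with unit costs and one unit demand per edge. Both bounds are $O(n)$. Yet either the vehicle traverses half of the edges, or half of the demands travel at least $g-1$. Hence $\mathrm{OPT}=\Omega(n\min\{Q,g\})$, and $\min\{Q,g\}$ can be of order $\log n/\log\log n$. Our proof therefore has to use the network of the unordered solution itself.

In the single-cable buy-at-bulk problem (Awerbuch and Azar 1997), sending a volume $x$ through an edge $e$ costs $c_e\lceil x/Q\rceil$, and no schedule is required. Gørtz (2006) adapted the hardness proof of Andrews (2004) for this problem to obtain $\log^{1/4-\varepsilon}n$ hardness of approximation for the SPPDP. That reduction exploits the similarity of the two problems and does not separate their optimal values.

A walk assigns times to the edges of a graph. Assignments with few time labels that ensure reachability have been studied by Mertzios et al. (2019) and Klobas et al. (2024). Here each pair of nodes needs a path that is short relative to its own distance, and all labels must come from a single walk.

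The closest work in technique concerns *hopsets*, which are sets of shortcuts that provide approximate shortest paths with few edges. Ben-Levy and Parter (2020) constructed hopsets with about $n^{1+1/\kappa}$ edges for which the product of the stretch and the number of hops is $O(\kappa)$. Neiman and Shabat (2021) showed with graphs of large girth that this product is optimal. The induction in Section 3.2 follows the clustering scheme of Ben-Levy and Parter, which builds on Elkin and Peleg (2004). Section 4.2 uses girth to force paths, as Neiman and Shabat do.

Hopsets do not suffice here, because the vehicle pays for the length of the shortcuts. Even for $n$ equally spaced points on a line, connecting all pairs with $h\le\log n$ hops takes $\Omega(n^{1/h})$ times the length of the line (Dinitz et al. 2008). We replace hops by paths in trees, and Proposition 1 allows us to treat all distance scales with trees of linear total length.

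## 3 Closed walks that preserve distances

In Sections 3.1 and 3.2, $G$ is a connected graph with $N\ge1$ edges of unit length, and $\operatorname{dist}$ stands for $\operatorname{dist}_G$. The trees we consider have their nodes in $V(G)$, but their edges may join any two nodes $x,y$. Such an edge has length $\operatorname{dist}(x,y)$.

Given a family of trees, a *move* is a path in one of them. A *route* is a sequence of moves, each starting where the previous one ends. We will construct a family of total length $O(N)$ in which any two nodes are joined by a short route with few moves.

### 3.1 A spanning tree and its exceptional nodes

A *scale* is a number $r\in\{1,2,4,\dots\}$. The first proposition gives one tree that works at every scale, except near a few nodes.

**Proposition 1** *One can compute in polynomial time a tree $T$ on $V(G)$ of length at most $3N$, and a set $B_r\subseteq V(G)$ for each scale $r$, such that*

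$$\sum_r r\,|B_r|\le4N \tag{1}$$

*and the following holds. If $\operatorname{dist}(x,y)\le r$, then either $\operatorname{dist}_T(x,y)\le17r$, or both $\operatorname{dist}_T(x,B_r)$ and $\operatorname{dist}_T(y,B_r)$ are at most $40r$.*

*Proof* We use a version of the farthest-point rule of Gonzalez (1985) that inserts whole paths. Let $X_0=L_0$ consist of an arbitrary root. As long as $X_{j-1}\ne V(G)$, choose a node at maximum distance $\lambda_j$ from $X_{j-1}$, and a shortest path from $X_{j-1}$ to this node. Let $L_j$ be the part of this path outside $X_{j-1}$, let $f_j$ be the first node of $L_j$, and put $X_j=X_{j-1}\cup L_j$.

The path $L_j$ has $\lambda_j$ nodes, so $\sum_j\lambda_j\le N$. Moreover, $\lambda_1\ge\lambda_2\ge\cdots$. For a scale $r$, let $K_r$ be the union of $L_0$ and of the paths $L_j$ with $\lambda_j\ge r$. By the farthest-point rule, every node is at distance less than $r$ from $K_r$.

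For $j\ge1$, the *class* of $L_j$ is the scale $r_j$ with $r_j\le\lambda_j<2r_j$. The tree $T$ consists of the edges of all paths $L_j$ and, for each $j\ge1$, an edge from $f_j$ to a nearest node of $K_{2r_j}$. This last edge has length less than $2r_j$ and leads to the root or to a path of larger class. Hence $T$ is a spanning tree of length at most $3N$.

Each $L_j$ is a shortest path, and its $i$th node is at distance exactly $i$ from $X_{j-1}$. Consequently,

$$\operatorname{dist}_T(x,y)=\operatorname{dist}(x,y)\quad\text{for }x,y\in L_j, \tag{2}$$

$$\operatorname{dist}_T(x,f_j)\le\operatorname{dist}(x,y)\quad\text{for }x\in L_j,\ y\in L_i,\ i<j. \tag{3}$$

For each $j\ge1$ with $\lambda_j\ge r$, consider the nodes within distance $18r$ of $f_j$. Let $b_{j,r}$ be one of them that lies on a path $L_h$ of smallest index $h$. Define

$$B_r=\{f_j,\ b_{j,r}\ :\ j\ge1,\ \lambda_j\ge r\}.$$

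Then $\sum_r r|B_r|\le2\sum_j\sum_{r\le\lambda_j}r\le4N$, which is (1).

Now let $\operatorname{dist}(x,y)\le r$. Let $x'$ be the first node of $K_r$ on the path of $T$ from $x$ to the root. Before reaching $x'$, this path meets at most one $L_j$ of each class $r'<r$. That path $L_j$ and the edge leaving $f_j$ contribute less than $4r'$ to the length. Thus $\operatorname{dist}_T(x,x')\le4r$. Define $y'$ in the same way, so that $\operatorname{dist}(x',y')\le9r$.

If $x'$ and $y'$ lie on the same $L_j$, then (2) gives $\operatorname{dist}_T(x,y)\le17r$. Otherwise, we may assume that $x'\in L_j$ and $y'\in L_i$ with $i<j$. By (3), $\operatorname{dist}_T(x',f_j)\le9r$, so $\operatorname{dist}_T(x,B_r)\le13r$.

It also follows that $\operatorname{dist}(f_j,y')\le18r$. Therefore $b_{j,r}$ lies on some $L_h$ with $h\le i$, and $\operatorname{dist}(y',b_{j,r})\le36r$. If $h=i$, then (2) gives $\operatorname{dist}_T(y',b_{j,r})\le36r$. If $h<i$, then (3) gives $\operatorname{dist}_T(y',f_i)\le36r$, and $f_i\in B_r$ because $y'\in K_r$. In both cases, $\operatorname{dist}_T(y,B_r)\le40r$. □

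### 3.2 Routes with few moves

We connect the exceptional nodes by ball growing, in the manner of Awerbuch and Peleg (1990).

**Proposition 2** *Let $S\subseteq V(G)$ and $R>0$, and let $\mu\ge2$ and $t\ge1$ be integers. One can compute in polynomial time a set $S'\subseteq S$ with $|S'|\le|S|/\mu^t$, and a family of trees of total length at most $(\mu+1)R|S|$, with the following property. If $a,b\in S$ and $\operatorname{dist}(a,b)\le R$, then either $a$ and $b$ are joined by a move of length at most $2tR$, or each of them is joined to $S'$ by such a move.*

*Proof* Let $\Gamma$ be the unweighted graph on $S$ in which two nodes are adjacent if their distance in $G$ is at most $R$. Call a node *heavy* if its ball of radius $t$ in $\Gamma$ has more than $\mu^t$ nodes, and *light* otherwise.

Let $S'$ be a maximal set of heavy nodes whose pairwise distances in $\Gamma$ exceed $2t$. Their balls of radius $t$ are disjoint, so $|S'|\le|S|/\mu^t$. Add to the family a breadth-first forest of $\Gamma$ grown from $S'$. It has length at most $R|S|$, and it joins each heavy node to $S'$ by at most $2t$ edges.

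Next, start with $U=S$ and repeat the following step while $U$ contains a light node $v$. Let $Z_i$ be the ball of radius $i$ around $v$ in $\Gamma[U]$. Since $|Z_0|=1$ and $|Z_t|\le\mu^t$, there is an $i<t$ with $|Z_{i+1}|\le\mu|Z_i|$. Add a breadth-first tree of $Z_{i+1}$ rooted at $v$, and delete $Z_i$ from $U$. The deleted sets are disjoint, so these trees have total length at most $\mu R|S|$.

If $a$ and $b$ are both heavy, the second alternative holds. Otherwise, one of them is eventually deleted. At the first step where either is deleted, both belong to $Z_{i+1}$, and the tree of this step joins them by at most $2t$ edges. □

**Proposition 3** *Fix an integer $J\ge1$, and let $t\ge16$ be an even integer. One can compute, in time polynomial in $N$ and $t$, a family of trees of total length $O(N)$ that includes a spanning tree and in which any two nodes $x,y$ are joined by a route with $O(t^J)$ moves and length*

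$$O\!\left(t+\frac{\log(N+1)}{t^J}\right)\operatorname{dist}(x,y).$$

*The implied constants depend only on $J$.*

*Proof* The family contains the tree $T$ of Proposition 1, and every edge of $G$ as a separate tree. For each scale $r$, we add further trees as follows. For $0\le j\le J$, put

$$\ell_j=t^jr,\qquad\alpha_j=40\cdot8^j,\qquad R_j=3\alpha_j\ell_j,\qquad\mu_j=2^{(t/2)^j}.$$

Let $S_0=B_r$. For $j=0,\dots,J-1$, apply Proposition 2 to $(S_j,R_j,\mu_j,t)$, add its trees, and call the resulting subset $S_{j+1}$. Finally, apply it to $(S_J,R_J,\mu_J,t^*)$ and add its trees, where

$$t^*=\left\lfloor\frac{\log(N+1)}{(t/2)^J}\right\rfloor+1.$$

Since $\mu_J^{t^*}>N+1\ge|S_J|$, the subset returned by this last application is empty.

We first bound the total length. Let $\omega_j=\mu_jR_j|S_j|$. We have $\mu_{j+1}=\mu_j^{t/2}$, $R_{j+1}=8tR_j$ and $|S_{j+1}|\le|S_j|\mu_j^{-t}$. Hence

$$\omega_{j+1}\le8t\,\mu_j^{-t/2-1}\omega_j\le4t\,2^{-t/2}\omega_j\le\omega_j/4.$$

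The trees added for scale $r$ thus have total length at most $\frac32\sum_j\omega_j\le2\omega_0=480\,r|B_r|$. By (1), the whole family has length $O(N)$.

**Claim** *Let $r$ be a scale, $0\le j\le J$ and $\operatorname{dist}(x,y)\le\ell_j$. Then there is either*

*(a) a route from $x$ to $y$, or*

*(b) a route from $x$ to some $a\in S_j$ and a route from some $b\in S_j$ to $y$, where $\operatorname{dist}(x,a)$ and $\operatorname{dist}(b,y)$ are at most $\alpha_j\ell_j$.*

*In both cases, the total number of moves is at most $2(2t)^j$ and the total length is at most $2t\alpha_j\ell_j$.*

For $j=0$, this follows from Proposition 1. Suppose that it holds for some $j<J$.

In case (b), we have $\operatorname{dist}(a,b)\le(2\alpha_j+1)\ell_j\le R_j$, so Proposition 2 applies to $a$ and $b$. Hence every pair at distance at most $\ell_j$ is of one of two types. A pair of the first type is joined by a route. In a pair of the second type, each node has a route to a node of $S_{j+1}$ that lies within distance

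$$\alpha_j\ell_j+2tR_j\le7\alpha_j\ell_{j+1}$$

of it. For either type, the total number of moves is at most $2(2t)^j+2\le4(2t)^j$, and the total length is at most $2t\alpha_j\ell_j+4tR_j=14t\alpha_j\ell_j$.

Now let $\operatorname{dist}(x,y)\le\ell_{j+1}$. Cut a shortest $xy$-path into $t$ pieces of length at most $\ell_j$, and give each piece the type of its pair of ends. If all pieces are of the first type, concatenating their routes gives (a).

Otherwise, follow the routes from $x$ up to the first piece of the second type, and then go from the start of this piece to $S_{j+1}$. Do the same backwards from $y$, using the end of the last piece of the second type. The two nodes of $S_{j+1}$ so reached are within distance $\ell_{j+1}+7\alpha_j\ell_{j+1}\le\alpha_{j+1}\ell_{j+1}$ of $x$ and $y$, respectively. This gives (b).

Summing over the $t$ pieces, we have used at most $4t(2t)^j=2(2t)^{j+1}$ moves, of total length at most $14t\alpha_j\ell_{j+1}\le2t\alpha_{j+1}\ell_{j+1}$. The claim is proved.

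To conclude, take any two nodes $x,y$. If $\operatorname{dist}(x,y)\le t^J$, follow a shortest path with one move per edge. Otherwise, choose the scale $r$ with $\operatorname{dist}(x,y)\le t^Jr<2\operatorname{dist}(x,y)$, and use the claim with $j=J$. In case (b), the last application of Proposition 2 joins $a$ to $b$ by one move of length at most $2t^*R_J$. We obtain a route with at most $2(2t)^J+1$ moves and length at most $(2t+6t^*)\alpha_J\ell_J$, as required. □

### 3.3 From routes to a closed walk

We now combine all routes into one walk and allow arbitrary weights.

**Theorem 1** *Fix $\varepsilon\in(0,1)$. Let $H$ be a connected simple undirected graph with at most $n$ nodes and nonnegative edge weights of sum $W$, and let $1\le k\le\log^{1-\varepsilon}n$. One can compute in polynomial time a closed walk of $H$, starting at any prescribed node, with weight $O(kW)$ and stretch $O(\log n/k)$. The implied constants depend only on $\varepsilon$.*

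*Proof* If $W=0$, any closed walk containing a path for each ordered pair will do. Otherwise, put $\delta=W/n^4$. Construct $G$ by replacing each edge $e$, of weight $w_e$, with a path of $\lfloor w_e/\delta\rfloor+1$ unit edges. Then $N\le n^4+n^2$ and $\delta N\le2W$. For nodes $u,v$ of $H$, we have

$$\delta\operatorname{dist}_G(u,v)\le\operatorname{dist}_H(u,v)+n\delta. \tag{4}$$

Apply Proposition 3 with $J=\lceil1/\varepsilon\rceil$ and with $t$ the smallest even integer that is at least $\max\{16,k^{1/J}\}$. Then $t^J=\Theta(k)$. Also $k^{1+1/J}\le\log n$, so $t=O(\log n/k)$. The routes therefore have at most $M=O(k)$ moves, and their length is $O(\log n/k)$ times the distance.

Root the spanning tree $T$ at the prescribed node, and the other trees arbitrarily. Traverse $T$ depth first. For each other tree, insert a depth-first traversal of it at the first visit to its root. Replacing tree edges by shortest paths gives a closed walk $C_0$ of $G$ of length $O(N)$.

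A move first ascends and then descends in its tree. A depth-first traversal contains every ascending path and every descending path, so two consecutive copies of $C_0$ contain any given move. Let $C$ consist of $2M$ copies of $C_0$. It has length $O(kN)$ and contains the route of every pair. Deleting cycles from a route leaves a path that is still contained in $C$. Hence $C$ has stretch $O(\log n/k)$ in $G$.

For each edge $e$ of $H$, keep the unit edge of its path that $C$ traverses least often, and contract the others. This turns $C$ into a closed walk $C'$ of $H$ of weight at most $\delta|C|=O(kW)$. A path of $G$ between two nodes of $H$ uses each subdivided edge entirely or not at all. If it is contained in $C$, it therefore becomes a path contained in $C'$, of weight at most $\delta$ times its length. By (4), $C'$ has the required stretch for all pairs with $\operatorname{dist}_H(u,v)\ge n\delta$.

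For the remaining pairs, append to $C'$ a depth-first traversal of a spanning tree of $H$. At its first visit to each node $u$, insert a round trip along a shortest path to every $v$ with $\operatorname{dist}_H(u,v)<n\delta$. The added weight is at most $2W+2n^3\delta\le4W$. □

## 4 The symmetric SPPDP

### 4.1 The upper bound

The walk of Theorem 1 depends neither on the demands nor on the capacity. With symmetric costs, the capacity can be restored afterwards.

**Proposition 4** *Consider a symmetric instance and a closed walk $C$ starting at $v_0$. Suppose that, for each demand $p$, we are given an $o^pd^p$-path of cost $\lambda^p$ contained in $C$. Then one can compute in polynomial time a solution of cost at most*

$$c(C)+\frac4Q\sum_{p\in P}q^p\lambda^p.$$

*Proof* Assign each demand to steps of $C$ that realize its path in order. Consider a step along an arc $a$, with assigned volume $x>0$. Partition its demands into groups of volume at most $Q$, no two of which can be merged. If there are $h$ groups, then at least $h-1$ have volume above $Q/2$, so $h-1\le2x/Q$.

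Carry the groups across $a$ one after the other, returning empty in between. This costs $(2h-1)c_a\le(1+4x/Q)c_a$. Summing over all steps gives the bound. □

**Theorem 2** *Given a symmetric instance with $n$ nodes and an unordered solution of cost $z$, one can compute in polynomial time a solution of cost $O(\sqrt{\log n})\,z$. If all volumes are one, one can also compute a solution of cost at most $(2Q+2)z$.*

*Proof* Let $H$ be any connected subgraph that contains the depot and all origins and destinations. Let $W$ be its total cost, and put

$$F=\frac1Q\sum_{p\in P}q^p\operatorname{dist}_H(o^p,d^p).$$

Theorem 1 with $k=\sqrt{\log n}$, followed by Proposition 4, gives a solution of cost

$$O(\sqrt{\log n})\,(W+F). \tag{5}$$

With unit volumes, we can instead traverse a spanning tree of $H$ and serve each demand by its own round trip. This costs at most $2W+2QF$.

Now take for $H$ the undirected graph underlying the unordered solution. Clearly $W\le z$. Each copy of an arc carries a volume of at most $Q$, so $F\le z$ as well. □

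### 4.2 The lower bound

We use the following consequence of Lubotzky et al. (1988). There is a constant $\Delta$ such that, for every sufficiently large $n$, there is a connected non-bipartite $\Delta$-regular graph $G_n$ with the following properties:

- it has $m$ nodes, where $\sqrt n\le m\le n$;
- its girth is $g=\Theta(\log n)$;
- all eigenvalues of its adjacency matrix other than $\Delta$ have absolute value at most $\Delta/64$.

Indeed, one can take their graphs $X^{p,q}$ for a fixed prime $p\equiv1\pmod4$ with $p>2^{14}$, and primes $q\equiv1\pmod{4p}$.

Let $\ell\ge1$ be an integer with $2\ell<g$. An *$\ell$-path* is an oriented path $(u_0,\dots,u_\ell)$ of $G_n$. Every other path with the same ends has length at least $g-\ell>g/2$.

Suppose that we are given node sets $U_{h,i}$ for $1\le h\le\ell$ and $0\le i<\ell$. An $\ell$-path is *compatible* with them if there are indices $h_0\le h_1\le\dots\le h_{\ell-1}$ with $u_i\in U_{h_i,i}$ for all $i<\ell$. The next proposition rests on the standard estimate for walks in expanders (Ajtai et al. 1987).

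**Proposition 5** *If every $U_{h,i}$ has at most $m/64$ nodes, then the fraction of $\ell$-paths that are compatible is at most $4^{-\ell}$.*

*Proof* Let $Y$ be the transition matrix of the simple random walk on $G_n$. It is the sum of the orthogonal projection onto the constant vectors and a matrix of norm at most $1/64$. Hence, if $\Pi$ and $\Pi'$ are the coordinate projections onto two sets of at most $m/64$ nodes, then $\|\Pi Y\Pi'\|\le1/64+1/64=1/32$.

Fix $h_0,\dots,h_{\ell-1}$, and let $\Pi_i$ be the projection onto $U_{h_i,i}$. A random walk $(u_0,\dots,u_\ell)$ from a uniform start satisfies $u_i\in U_{h_i,i}$ for all $i<\ell$ with probability

$$\frac1m\,\mathbf 1^{T}\Pi_0Y\Pi_1\cdots Y\Pi_{\ell-1}\mathbf 1\le\frac1{64}\,32^{-(\ell-1)}\le32^{-\ell}.$$

There are $\binom{2\ell-1}{\ell}\le4^\ell$ nondecreasing sequences of indices. With probability at least $2^{-\ell}$ the walk never backtracks, and conditioned on this event it is a uniform $\ell$-path. The compatible fraction is therefore at most $(2\cdot4/32)^\ell=4^{-\ell}$. □

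Call a walk of $G_n$ *short* if it has at most $\ell m/128$ steps. A short walk can be cut into $\ell$ consecutive blocks of at most $\lfloor m/64\rfloor$ steps. Let $U_h$ be the set of tails of the arcs in block $h$. Then every $\ell$-path contained in the walk is compatible with the sets $U_{h,i}=U_h$. This already shows that the trade-off of Theorem 1 is optimal.

**Theorem 3** *For every $k\ge1$, every closed walk of $G_n$ with at most $k|E(G_n)|$ steps has stretch $\Omega(\log n/k)$.*

*Proof* Let $\ell=\lceil64\Delta k\rceil$. We show that the stretch is at least $g/(2\ell)$. This is trivial if $2\ell\ge g$. Otherwise the walk is short, since $k\Delta m/2\le\ell m/128$. By Proposition 5, some $\ell$-path is not contained in it. The ends of this path are at distance $\ell$, and all other paths between them are longer than $g/2$. □

To treat a small capacity, we keep only a sample of the $\ell$-paths as demands.

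**Theorem 4** *For every sufficiently large $n$ and every integer $Q\ge1$, there is a symmetric instance with at most $n$ nodes, unit costs, unit volumes and capacity $Q$ whose price of sequencing is $\Omega(\min\{Q,\sqrt{\log n}\})$.*

*Proof* The case $Q=1$ is trivial. Otherwise, let $\ell=\min\{Q,\lfloor\sqrt g\rfloor\}$. For large $n$, we have $\ell\ge2$ and $2\ell<g$.

Draw $3m$ independent uniform $\ell$-paths of $G_n$. Fix sets $U_1,\dots,U_\ell$ of at most $m/64$ nodes each. By Proposition 5, the probability that at least half of the drawn paths are compatible with them is at most

$$2^{3m}\,4^{-3\ell m/2}=2^{3m(1-\ell)}\le2^{-3\ell m/2}.$$

There are at most $2^{\ell m}$ choices of the sets. We can therefore fix a draw in which, for every choice, fewer than half of the paths are compatible. In particular, every short walk contains fewer than half of the drawn paths.

For each drawn path, create $\lfloor Q/\ell\rfloor$ unit demands from its first node to its last node. The depot is arbitrary.

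To obtain an unordered solution, send each demand along its drawn path. If $x_e$ demands use the edge $e$, take $\lfloor x_e/Q\rfloor+1$ copies of each of its two arcs. This multiset is connected and Eulerian, and it has enough capacity. Since $\sum_ex_e\le3mQ$, we get

$$\mathrm{OPT}_u\le(\Delta+6)m.$$

Now consider a solution whose walk is short. For more than $3m/2$ of the drawn paths, all their demands must take another path, of length above $g/2$. Each step carries at most $Q$ demands, so the walk has at least

$$\frac1Q\cdot\frac{3m}2\cdot\frac Q{2\ell}\cdot\frac g2=\frac{3mg}{8\ell}\ge\frac{3\ell m}8$$

steps, a contradiction. Thus $\mathrm{OPT}>\ell m/128$, and the price of sequencing is at least $\ell/(128(\Delta+6))$. □

Theorems 2 and 4 together give our main result.

**Theorem 5** *When the vehicle may repeat arcs, the largest price of sequencing of a symmetric instance with at most $n$ nodes is $\Theta(\sqrt{\log n})$. Among such instances with unit volumes and integer capacity $Q$, it is $\Theta(\min\{Q,\sqrt{\log n}\})$.* □

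**Remark 1** The lower bound also holds when no arc may be repeated. Replace each arc by $n^2$ internally disjoint directed paths of two arcs, each of half the original cost. The new instance has $O(n^3)$ nodes. For large $n$ it is feasible, since Theorem 2 gives a solution of the old instance with at most $n^2$ steps. Every solution of the new instance yields one of the old instance with the same cost. Finally, the unordered solution above becomes an integer point satisfying constraints (1)–(5) and (10) of Kerivin et al. (2012), that is, their general model without the order variables.

**Remark 2** For a vehicle that carries one demand at a time, Kerivin et al. (2012) replace the order by *vulnerability constraints*. These hold whenever an unloaded arc leaves each node set that contains the depot and misses an origin. Adding an unloaded copy of every arc of an unordered solution ensures this and only doubles the cost. Constraints of this kind therefore do not affect Theorem 5.

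### 4.3 Two consequences

For a symmetric instance, let BB be the single-cable buy-at-bulk optimum. This is the minimum of $\sum_ec_e\lceil x_e/Q\rceil$ over all choices of demand paths, where $x_e$ is the volume on edge $e$. Let ST be the minimum cost of a tree connecting the depot, the origins and the destinations.

**Corollary 1** *Every symmetric instance satisfies*

$$\tfrac12(\mathrm{BB}+\mathrm{ST})\le\mathrm{OPT}\le O(\sqrt{\log n})\,(\mathrm{BB}+\mathrm{ST}),$$

*and the order of the factor $\sqrt{\log n}$ cannot be improved.*

*Proof* Both BB and ST are at most $\mathrm{OPT}_u$. This gives the first inequality and, by Theorem 4, the last assertion. For the second inequality, let $H$ be the union of an optimal Steiner tree and the paths of an optimal buy-at-bulk solution. Then $W\le\mathrm{BB}+\mathrm{ST}$ and $F\le\mathrm{BB}$, and (5) applies. □

Kerivin et al. (2012) also consider keeping the order of the vehicle and dropping the demand paths. The corresponding checking problem is NP-complete too, but this omission costs only a constant factor.

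**Corollary 2** *In a symmetric instance, given only the closed walk $C$ of a solution, one can compute in polynomial time a solution of cost at most $5c(C)$.*

*Proof* For each demand, compute a cheapest $o^pd^p$-path contained in $C$ by dynamic programming over the steps of $C$. Its cost $\lambda^p$ is at most that of the unknown path in the solution. Hence $\sum_pq^p\lambda^p\le Q\,c(C)$, and Proposition 4 applies. □

## 5 The asymmetric SPPDP

In the proof of Theorem 4, a demand can leave its path by taking a detour of length about $g$, and this limits $\ell$ to $\sqrt g$. In a digraph, detours can be made much more expensive.

**Theorem 6** *For every sufficiently large $n$, there is an asymmetric instance with at most $n$ nodes, costs in $\{0,1\}$, unit volumes and a suitable capacity whose price of sequencing is $\Omega(\log n)$.*

*Proof* It suffices to construct an instance with at most $n^2$ nodes. Take $G_n$, and put $\ell=\lfloor(g-1)/2\rfloor$ and $Q=(\Delta-1)^{\ell-1}$.

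The nodes are the pairs $(u,i)$ with $u\in V(G_n)$ and $0\le i\le\ell^2$. We call $i$ the *layer* of $(u,i)$. For every ordered pair $u,v$ of adjacent nodes of $G_n$, there is an arc from $(u,i)$ to $(v,i+1)$, where layers are taken modulo $\ell^2+1$. The arcs leaving layer $\ell^2$ cost one, and the others cost zero. This digraph is Eulerian, and it is strongly connected because $G_n$ is connected and not bipartite. The depot lies in layer 0.

For each $s\in\{0,\dots,\ell-1\}$ and each $\ell$-path $(u_0,\dots,u_\ell)$, create a unit demand from $(u_0,s\ell)$ to $(u_\ell,(s+1)\ell)$. There are $\ell\Delta mQ$ demands. If each follows the copy of its $\ell$-path, every arc of cost zero carries exactly $Q$ of them. One copy of each arc thus gives an unordered solution of cost $\Delta m$.

Suppose that a solution has cost $z\le\ell m/128$. Its walk makes $z$ turns through the layers, and each turn visits one node per layer. Divide the turns into $\ell$ consecutive blocks of at most $\lfloor m/64\rfloor$ turns. For a fixed $s$, let $U_{h,i}$ be the set of nodes $u$ such that block $h$ visits $(u,s\ell+i)$.

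A demand that uses no arc of cost one follows the copy of a walk of length $\ell$ from $u_0$ to $u_\ell$. Since $2\ell<g$, this walk is its own $\ell$-path. By condition 3, this path is compatible with the sets $U_{h,i}$. Proposition 5, applied for each $s$, now shows that at least three quarters of the demands use an arc of cost one. The capacity then forces $z\ge\frac34\ell\Delta m$, a contradiction. The price of sequencing is therefore at least $\ell/(128\Delta)=\Omega(\log n)$. □

Repeating an Eulerian closed walk of this digraph $\ell$ times gives a solution. Hence the transformation of Remark 1 applies to this instance as well.

## 6 Concluding remarks

We have determined, up to constant factors, how much of the cost of the symmetric SPPDP can be due to the order of the arcs. A model without this order can underestimate the optimum by a factor of order $\sqrt{\log n}$, even when it is solved to integer optimality. Conversely, if arcs may be repeated, any solution of such a model can be turned into a feasible route within that factor in polynomial time.

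Two questions remain open. First, we have not determined the price of sequencing for asymmetric costs. Theorem 6 gives the lower bound $\Omega(\log n)$, while repeating an Eulerian closed walk of the unordered solution gives the upper bound $n-1$. We do not know whether the answer is polylogarithmic. Second, Theorems 1 and 3 settle the trade-off between the weight and the stretch of a closed walk only for $k\le\log^{1-\varepsilon}n$. It would be interesting to know the smallest weight that guarantees constant stretch.
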